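# A Sum-of-Squares Proof of Optimal Sampling for Block Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we give a short proof of the theorem of Niu and Li on the optimal sampling probabilities and block sizes for randomized block matrix multiplication. One identity writes the mean squared error as its minimum value plus a sum of squares. The optimal design, its uniqueness and the exact loss of every other design are all read off from this identity. The three probability error bounds of Niu and Li are then derived from a single estimate, with smaller constants.

## 1. Introduction

The product of two large matrices is a sum of many outer products, and it can be estimated from a random sample of them. Sampling methods for matrix multiplication go back at least to Cohen and Lewis [1]. In 2006, Drineas et al. [2] showed that the mean squared error is smallest when each outer product is drawn with probability proportional to its norm. Methods that draw whole blocks were later studied by Wu [3], Chang and Tandon [4], Charalambides et al. [5], and Yang and Musco [6].

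In 2021, Niu and Li [7] proposed drawing a prescribed number of outer products inside every block. Their main result [7, Theorem 3] determines the best probabilities together with the best division of the samples among the blocks. Its proof, which is the simplest earlier one that we know, starts from an entrywise variance lemma. It applies the Cauchy–Schwarz inequality within the blocks and again across the blocks, and then solves the two equality conditions.

We replace these steps by the expansion of one sum of squares. The useful observation is that neither the mean of a rescaled sample nor the mean of its *norm* depends on the sampling probabilities. The design therefore affects each block only through its sample size and the variance of one scalar. No entrywise lemma, Cauchy–Schwarz inequality or Lagrange multiplier is needed.

The ideas behind the two kinds of squares are classical. The optimal block sizes are a Neyman allocation [8], and the squared-deviation formula for departing from such an allocation is known in survey sampling [9, Chapter 5A]. Measuring an importance sampler by the variance of its weights is also standard; see [10]. Our contribution is to combine these ideas into a direct proof for the matrix problem.

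Section 2 describes the algorithm, proves the optimality theorem and states the error bound. Section 3 treats the two cheaper choices of block sizes in [7], and Section 4 concludes. The error bound is proved in the appendix. Theorem numbers in [7] refer to the arXiv version of May 2021.

## 2. Sampling Algorithm and Optimal Design

Partition the columns of $M\in\mathbb R^{m\times n}$ into blocks $M^1,\dots,M^K$ and the rows of $N\in\mathbb R^{n\times p}$ into matching blocks $N_1,\dots,N_K$. Write $M^{k(i)}$ for the $i$-th column of $M^k$ and $N_{k(i)}$ for the $i$-th row of $N_k$. Put

$$
a_{ki}=\|M^{k(i)}N_{k(i)}\|_F=\|M^{k(i)}\|_2\|N_{k(i)}\|_2,\qquad A_k=\sum_i a_{ki},
$$

$$
s_k=\big(A_k^2-\|M^kN_k\|_F^2\big)^{1/2},\qquad S=\sum_k s_k .
$$

The numbers $s_k$ are real by the triangle inequality. Blocks with $A_k=0$ contribute nothing and are discarded.

For each $k$, let $\{p_{ki}\}_i$ be a probability distribution with $p_{ki}>0$ whenever $a_{ki}>0$. A *draw* from block $k$ is the random matrix

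$$
X_k=\frac{M^{k(i)}N_{k(i)}}{p_{ki}}\quad\text{with probability }p_{ki}.
$$

**Algorithm 1** ([7, Algorithm 2]). Given positive integers $c_1,\dots,c_K$, take $c_k$ draws $X_{k,1},\dots,X_{k,c_k}$ from each block, all independently, and return

$$
CD=\sum_{k=1}^K\frac1{c_k}\sum_{t=1}^{c_k}X_{k,t}.
$$

Here $C$ and $D$ hold the selected columns and rows, each divided by $\sqrt{c_kp_{ki}}$.

Let $R_k=\|X_k\|_F$. The probabilities cancel in both of the means

$$
\mathrm E X_k=M^kN_k,\qquad \mathrm E R_k=A_k. \tag{1}
$$

Thus $CD$ is unbiased and, by independence, $\mathrm E\|MN-CD\|_F^2$ equals

$$
V=\sum_{k=1}^K\frac{\mathrm E R_k^2-\|M^kN_k\|_F^2}{c_k}. \tag{2}
$$

This is the sum of the variances of the entries of $CD$, which is the A-optimality criterion denoted by $\sum_{h,f}\sigma^2$ in [7].

As in [7], we minimize (2) over the probabilities and over real sizes $c_k\ge0$ with a fixed sum $c>0$. To include $c_k=0$, we use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The following theorem contains [7, Theorem 3].

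**Theorem 1.** *Let $\lambda=S/c$. For all sampling probabilities and all block sizes with sum $c$,*

$$
V=\frac{S^2}{c}+\sum_{k=1}^K\frac{\mathrm E(R_k-A_k)^2+(s_k-\lambda c_k)^2}{c_k}. \tag{3}
$$

*The minimum of $V$ is $S^2/c$. If $S>0$, it is attained exactly when*

$$
p_{ki}=\frac{a_{ki}}{A_k}\quad\text{and}\quad c_k=c\,\frac{s_k}{S}\qquad\text{for all }k,i. \tag{4}
$$

*If $S=0$, the same holds with the sizes left arbitrary.*

**Proof.** By (1),

$$
\mathrm E(R_k-A_k)^2+s_k^2=\mathrm E R_k^2-\|M^kN_k\|_F^2 .
$$

Expanding $(s_k-\lambda c_k)^2$ therefore turns the sum in (3) into

$$
V-2\lambda S+\lambda^2c=V-S^2/c.
$$

(If some $c_k=0$, then either $s_k=0$ and the expansion is unaffected, or both sides are infinite.) The sum is nonnegative. It vanishes exactly when $R_k=A_k$ almost surely and $s_k=\lambda c_k$ for every $k$. Since $R_k=a_{ki}/p_{ki}$ when index $i$ is drawn, these are the stated conditions. ∎

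**Remark 1.** The identity also applies to integer sizes. It shows that the probabilities in (4) are optimal for every fixed choice of positive sizes, and that they give $V=\sum_k s_k^2/c_k$. Rounding each size in (4) up to a positive integer then gives $V\le S^2/c$ with at most $c+K$ draws. Exact integer allocation, with upper and lower bounds on the sizes, is treated by Wright [11].

**Remark 2.** The variances in (2) are exact. They are called asymptotic in [7] because a normal limit, [7, Theorem 2], is used there to motivate the criterion. We do not use that statement, which needs an additional hypothesis.

To see this, take $K=m=p=1$, $c=n$, $M=n^{-3}(-1,1,\dots,1)$, $N=(1,\dots,1)^T$ and uniform probabilities. The expressions in Conditions 1 and 2 of [7] equal $n^{-5}$ and $n^{-9/2}$, so both conditions hold. However, the standardized error is $(1-B)/\sqrt{1-1/n}$ with $B\sim\mathrm{Bin}(n,1/n)$, and $B$ has a Poisson limit.

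We next give an error bound for designs that need not be optimal. Write $A=\sum_kA_k$. The sizes below are not required to sum to $c$, so they may be rounded up.

**Theorem 2.** *Let $0<\beta\le1$, $\rho\ge1$, $0\le\theta_2\le1$ and $c>0$. Suppose that, for all $k$ and $i$,*

$$
p_{ki}\ge\beta\,\frac{a_{ki}}{A_k},\qquad c_k\ge\frac{cA_k}{\rho A},\qquad s_k^2\le\theta_2A_k^2, \tag{5}
$$

*and put $\psi=(1-\beta+\beta\theta_2)^{1/2}$. Then*

$$
V\le\frac{\rho\psi^2}{\beta c}\|M\|_F^2\|N\|_F^2. \tag{6}
$$

*Moreover, for $\delta\in(0,1)$, the output of Algorithm 1 satisfies*

$$
\|MN-CD\|_F^2\le\frac{\rho}{\beta c}\Big(\psi+\sqrt{(2/\beta)\log(1/\delta)}\Big)^2\|M\|_F^2\|N\|_F^2 \tag{7}
$$

*with probability at least $1-\delta$.*

**Proof.** See Appendix A. ∎

**Remark 3.** Suppose that

$$
c_k=c\,\frac{w_kA_k}{\sum_lw_lA_l},\qquad 0<\sqrt{t_1}\le w_k\le\sqrt{t_2}. \tag{8}
$$

Then the size condition in (5) holds with $\rho=(t_2/t_1)^{1/2}$. The bounds in [7] have the forms $\varphi^2\|M\|_F^2\|N\|_F^2/(\beta c)$ and $\eta^2\|M\|_F^2\|N\|_F^2/(\beta c)$, where

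$$
\varphi^2=\frac{t_2-t_1\beta+\theta_2t_1\beta}{(t_1t_2)^{1/2}}=\rho-\frac{\beta(1-\theta_2)}{\rho},\qquad
\eta=\varphi+\rho\sqrt{(8/\beta)\log(1/\delta)}.
$$

Since $\rho\ge1$, we have $\rho\psi^2=\rho-\rho\beta(1-\theta_2)\le\varphi^2$. Hence (6) and (7) imply these bounds, and the term of $\eta$ containing $\delta$ is reduced by the factor $2\sqrt\rho$.

In particular, suppose that $\theta_1\le s_k^2/A_k^2\le\theta_2$. The optimal sizes correspond to $w_k=s_k/A_k$ and $(t_1,t_2)=(\theta_1,\theta_2)$. This gives [7, Theorem 4], whose constants are finite only when $\theta_1>0$.

## 3. Modified Block Sizes

The optimal sizes involve the products $M^kN_k$, so Niu and Li introduced two cheaper substitutes. Both have the form (8).

### 3.1. Sizes from the Norms Alone

The first substitute is $\hat c_k=cA_k/A$. Taking $w_k=t_1=t_2=1$ in Remark 3 gives [7, Theorem 6].

Theorem 1 also gives the exact cost of this substitution. Put $\pi_k=A_k/A$, $u_k=s_k/A_k$ and $\bar u=\sum_k\pi_ku_k$, and suppose that $\theta_1\le u_k^2\le\theta_2$. With the optimal probabilities, (3) becomes

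$$
V-\frac{S^2}{c}=\frac{A^2}{c}\sum_k\pi_k(u_k-\bar u)^2\le\frac{A^2}{4c}\big(\sqrt{\theta_2}-\sqrt{\theta_1}\big)^2.
$$

The last step bounds a variance by a quarter of the squared range. This is the matrix form of the classical comparison between proportional and Neyman allocation [9, Chapter 5].

### 3.2. Sizes from a Pilot Sample

The second substitute uses a pilot estimate $C^{0k}D_{0k}$ of $M^kN_k$. It is (8) with

$$
w_k=\big|1-\|C^{0k}D_{0k}\|_F^2/A_k^2\big|^{1/2}.
$$

Condition on any pilot sample for which $0<\hat\theta_1\le w_k^2\le\hat\theta_2$ for all $k$. The sizes are then fixed and the new draws are independent. Remark 3 with $(t_1,t_2)=(\hat\theta_1,\hat\theta_2)$ gives [7, Theorem 8].

## 4. Concluding Remarks

Identity (3) proves the optimality theorem of Niu and Li and explains its form. The term $S^2/c$ cannot be avoided by any choice of probabilities and sizes. All further error comes from fluctuation in the norms of the draws or from sizes that are not proportional to $s_k$, and the optimal design removes both. The proof of (3) uses only the inner product structure, so it applies to any finite sum of vectors in a Hilbert space that has been divided into blocks.

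## Appendix A. Proof of Theorem 2

Both bounds are controlled by $W=\sum_kA_k^2/c_k$. By (5) and the Cauchy–Schwarz inequality,

$$
W\le\frac{\rho A^2}{c}\le\frac{\rho}{c}\|M\|_F^2\|N\|_F^2. \tag{9}
$$

Condition (5) also gives $R_k\le A_k/\beta$, and hence $\mathrm ER_k^2\le A_k^2/\beta$ by (1). Since $\|M^kN_k\|_F^2\ge(1-\theta_2)A_k^2$, formula (2) yields $V\le\psi^2W/\beta$. This proves (6).

For (7) we use bounded differences, as in [2, 7]. The argument is due to Hoeffding [12] and McDiarmid [13], and we include it in full.

Let $Z$ take values in an interval of length $2r$. The second derivative of $t\mapsto\log\mathrm Ee^{tZ}$ is the variance of $Z$ under the law reweighted by $e^{tZ}$, so it is at most $r^2$. Therefore

$$
\mathrm Ee^{tZ}\le\exp\big(t\,\mathrm EZ+t^2r^2/2\big). \tag{10}
$$

Let $G=\|MN-CD\|_F$ and number all the draws. If draw $j$ belongs to block $k$, put $r_j=A_k/(\beta c_k)$, so that $v:=\sum_jr_j^2=W/\beta^2$. By the triangle inequality, changing draw $j$ changes $G$ by at most $2r_j$.

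Let $G_j$ be the conditional mean of $G$ given the first $j$ draws. Fix the first $j-1$ draws. By independence, $G_j$ then lies in an interval of length $2r_j$, and its mean is $G_{j-1}$. Applying (10) to each draw, from the last to the first, gives

$$
\mathrm Ee^{t(G-\mathrm EG)}\le e^{t^2v/2}.
$$

For $x>0$, Markov's inequality with $t=x/v$ yields $\Pr[G>\mathrm EG+x]\le e^{-x^2/(2v)}$. Since $\mathrm EG\le\sqrt V$, with probability at least $1-\delta$ we have

$$
G\le\sqrt V+\sqrt{2v\log(1/\delta)}\le\sqrt{W/\beta}\,\Big(\psi+\sqrt{(2/\beta)\log(1/\delta)}\Big).
$$

Together with (9), this proves (7). ∎
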